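# Tensor Clustering with an Over-Specified Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic tensor clustering (Sun and Li, 2019) applies $K$-means to the unit-norm sample-mode factors of a CP decomposition. Its exact recovery guarantee requires the true rank $R$, and the case of a larger fitted rank was left open. We determine how far the guarantee extends, for orthogonal factors, Gaussian noise and exactly solved optimization steps. With the correct rank, any number of clusters can be recovered. With one surplus component, the largest recoverable number is of exact order $R^{3/2}e^{R/2}$, however strong the signal is. Any number of further components costs at most another factor of order $R$, and this factor is attained. We also give a recovery criterion for each configuration of cluster centers, and find the required squared separation up to an additive constant. If a vanishing fraction of errors is allowed, the threshold with $q=O(R)$ surplus components moves to $\log K\sim\frac{R+q}{2}\log(1+R/q)$.

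## 1 Introduction

Samples in neuroimaging, genomics and advertising often come as tensors with a time mode. A common way to cluster them is to stack the samples, compute a CANDECOMP/PARAFAC (CP) decomposition, and run $K$-means on the factor matrix of the sample mode. Sun and Li (2019) developed this approach with sparse and fused factors, and related pipelines appear in Wang and Zeng (2019) and Mao and Yang (2020). One attraction is that a few factors can describe many clusters. Theorem 4 of Sun and Li (2019) states that the clusters are recovered exactly when the rank is known. The remark following it suggests that components fitted beyond the true rank act as noise features and may be harmless if they are small enough. It leaves the question open.

Three groups of earlier results bear on this question. The first concerns spectral clustering. Analyses of unweighted eigenvectors, such as Lei and Rinaldo (2015), assume the correct dimension. Löffler et al. (2021) avoid an eigengap condition by weighting the singular vectors, and Yang et al. (2021) model the surplus coordinates of a graph embedding as Gaussian noise. The second concerns irrelevant variables. Their effect on clustering is well documented (Milligan, 1980), and it motivated sparse versions of $K$-means (Witten and Tibshirani, 2010; Sun et al., 2012). The third, which is closest to our work, concerns whitened mixtures (Brubaker and Vempala, 2008). Davis et al. (2021) prove guarantees for $K$-means on whitened data when the $K$ means span $K-1$ dimensions. This requires $K\le R+1$. We know of no result that locates the boundary between success and failure when $K$ is much larger than $R$.

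In this article we locate that boundary. First, we show that the surplus factors are asymptotically Gaussian. Normalization makes them as large as the true factors, so a stronger signal does not weaken them. Second, we identify how they cause failure. It can pay $K$-means to merge two clusters and move the freed center along a noise coordinate, where it collects the Gaussian tails of many clusters at once. For well separated centers and few surplus components, we prove that this is the only obstruction, up to a universal constant. The proof uses the dual of the facility location relaxation (Jain and Vazirani, 2001), which Awasthi et al. (2015) and Del Pia and Ma (2023) used for recovery in ball models. Third, we determine the order of the largest number of recoverable clusters. In particular, exact recovery with an over-specified rank needs $R\ge(2-o(1))\log K$, and the constant 2 is sharp for every number of surplus components. Finally, we find a second, higher threshold for approximate recovery.

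Section 2 describes the model, Section 3 the estimator, and Section 4 the results. All proofs are in the Supplementary Materials.

## 2 Model

### 2.1 Tensor mixture with shared factors

We observe $N$ tensors of order $m\ge2$, stacked as
$$
\mathcal T=\sum_{r=1}^R w_r^*\,\beta^*_{1,r}\circ\cdots\circ\beta^*_{m+1,r}+\mathcal E\in\mathbb R^{d_1\times\cdots\times d_m\times N}.
$$
The weights are positive, and $\mathcal E$ has independent standard normal entries. In each mode the $R$ factors are orthonormal. This is the most favorable case of the incoherence condition in Theorem 4 of Sun and Li (2019). For fixed $K$ and $R\ge2$, that condition already forces the incoherence to vanish as $N$ grows.

Sample $i$ belongs to cluster $z_i\in\{1,\dots,K\}$, and each cluster has $N/K$ members. We write row $i$ of $B^*=(\beta^*_{m+1,1},\dots,\beta^*_{m+1,R})$ as $\mu_{z_i}/\sqrt N$. Orthonormality of its columns then reads
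$$
\frac1K\sum_{k=1}^K\mu_k\mu_k^\top=I_R. \tag{1}
$$
A *design* is a set of $K\ge2$ distinct points of $\mathbb R^R$ satisfying (1). Its separation is $\delta=\min_{k\ne k'}\|\mu_k-\mu_{k'}\|$.

For $j\le m$, the factors of mode $j$ lie in the sparse and fused class
$$
\mathcal U_j=\Big\{\beta\in\mathbb R^{d_j}:\ \|\beta\|=1,\ \|\beta\|_0\le s_j,\ \sum_i|\beta_{i+1}-\beta_i|\le f_j\Big\},
$$
where $s_j\le d_j$ and $f_j\le\infty$.

### 2.2 A limiting quantization problem

Suppose the fitted rank is $n=R+q$. Let $Z$ be uniform on $\{1,\dots,K\}$, let $G\sim N(0,I_q)$ be independent of $Z$, and put $Y=(\mu_Z,G)$. For a set $\mathcal C\subset\mathbb R^n$ of at most $K$ centers, define
$$
W(\mathcal C)=\mathbb E\min_{y\in\mathcal C}\|Y-y\|^2,\qquad V=\inf_{|\mathcal C|\le K}W(\mathcal C).
$$
The true centers $\mathcal C^*=\{(\mu_k,0)\}_{k\le K}$ have $W(\mathcal C^*)=q$. We call the design *$q$-stable* if $\mathcal C^*$ is the only minimizer, and *$q$-unstable* if $V<q$. Every design is $0$-stable.

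For example, take $R=q=1$ and the three points $-\sqrt{3/2},\,0,\,\sqrt{3/2}$. Merge the last two clusters and split their union by the sign of $G$. The cost is $\frac13+\frac23(\frac38+1-\frac2\pi)<0.83$, so this design is $1$-unstable.

## 3 Estimation

We study the procedure of Sun and Li (2019) in their subject-clustering scenario, where the sample mode is neither truncated nor fused. Let $X$ be the matrix whose rows are the $N$ vectorized samples.

**Algorithm 1.** Set $X_0=X$.

1. For $r=1,\dots,R+q$, let $u_r$ maximize $\|X_{r-1}u\|$ over $u=\beta_1\otimes\cdots\otimes\beta_m$ with $\beta_j\in\mathcal U_j$. Set
$$
\hat w_r=\|X_{r-1}u_r\|,\qquad \hat b_r=X_{r-1}u_r/\hat w_r,\qquad X_r=X_{r-1}-\hat w_r\hat b_ru_r^\top .
$$
2. Return labels $\hat z_1,\dots,\hat z_N$ that minimize the $K$-means objective on the rows of $\hat B=(\hat b_1,\dots,\hat b_{R+q})$.

Ties in Step 1 are broken by a measurable rule that depends only on $X^\top X$. Sun and Li approximate each rank-one step by a truncated and penalized power iteration. We take the constrained step and the $K$-means step to be solved exactly, so that no failure can be blamed on a local optimum. We do not analyze the power iteration itself, or any particular rule for selecting the rank.

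We write $\mathrm{err}_N$ for the fraction of misclassified samples, minimized over permutations of the labels.

## 4 Theory

### 4.1 Theory for a given design

The following assumption is in force throughout.

**Assumption 1.** The integers $m,R,K,q$ and the design are fixed as $N\to\infty$. Moreover,
$$
d:=\sum_{j\le m}d_j=o(N/\log N),\qquad w_{\max}=O(w_{\min}),\qquad w_{\min}^2/(N\log N)\to\infty,
$$
where $w_{\max}$ and $w_{\min}$ are the extreme true weights. Finally, $s_1\ge R+q$ and $f_1=\infty$.

The signal condition is weaker than that of Sun and Li (2019), and the signal may be arbitrarily strong. The last condition leaves room for the surplus components.

Let $g$ denote a standard normal variable, with density $\phi$ and distribution function $\Phi$. Define
$$
\rho(p)=\mathbb E\big[g^2;\ |g|\le\Phi^{-1}\{(1+p)/2\}\big].
$$
This is a convex increasing bijection of $[0,1]$. Our first result connects the algorithm to Section 2.2.

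**Theorem 1.**

(a) If the design is $q$-stable, then $\mathbb P(\mathrm{err}_N=0)\to1$.

(b) If $q\ge1$, then $\mathrm{err}_N\ge1-\rho^{-1}(V/q)-o_p(1)$. In particular, the error stays bounded away from zero for a $q$-unstable design.

With $q=0$, part (a) gives exact recovery for every design. To decide stability when $q\ge1$, we measure how many clusters a single displaced center can draw from. Put $\kappa(r)=r^{-1}e^{-r^2/2}$ and
$$
\Theta=\sup_{x\in\mathbb R^R}\ \sup_{a\ge\delta/2}\ \sum_{k:\ a\le\|x-\mu_k\|<a+1}\kappa(\|x-\mu_k\|).
$$
Below, $c$ and $C$ denote positive universal constants whose values may change between statements.

**Theorem 2.**

(a) If $\delta^2<8/\pi$ or $\Theta>C\delta^2$, the design is $q$-unstable for every $q\ge1$.

(b) If $\delta^2\ge24$ and $\Theta\le c\{1+(\delta^2-48q)_+\}$, the design is $q$-stable.

When $\delta^2\ge96q$, the two parts match up to a constant, and recovery is decided by the ratio $\Theta/\delta^2$. When $\delta^2\ge 24$ and $\Theta\le c$, no number of surplus components does any harm. The next corollary gives conditions on the separation alone.

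**Corollary 1.** There are universal constants $C,K_0$ such that the following hold.

(a) If $\delta^2\ge4\log K+C$, the design is $q$-stable for every $q$.

(b) If $K\ge K_0$ and $\delta^2\ge4\log K-6\log\log K+C$, the design is $q$-stable for every $q\le(\log K)/24$.

(c) For every even $K\ge K_0$, some design with $\delta^2=4\log K-6\log\log K-C$ is $q$-unstable for every $q\ge1$.

### 4.2 Theory for the number of clusters

We now ask how many clusters the best design of rank $R$ can carry.

**Theorem 3.** There are universal constants $c,C,R_0$ such that the following hold.

(a) For all $R,q\ge1$, every design is $q$-unstable if
$$
K>\min\Big\{1+\sqrt{\pi R/2}\,(R+3)\,e^{R/2},\ \ \big(1+\pi(R+2)/2\big)^{R/2}\Big\}.
$$

(b) For $R\ge R_0$, some design with $K=\lfloor cR^{3/2}e^{R/2}\rfloor$ is $q$-stable for every $q\le cR$.

(c) For $R\ge R_0$, some design with $K=\lfloor cR^{1/2}e^{R/2}\rfloor$ is $q$-stable for every $q$.

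(d) Every design with $K\ge CR^{1/2}e^{R/2}$ is $q$-unstable for $q\ge K$.

By Theorem 1, the largest number of exactly recoverable clusters is therefore as follows.

| Surplus components | Largest number of clusters |
|---|---|
| $q=0$ | unbounded |
| $1\le q\le cR$ | of order $R^{3/2}e^{R/2}$ |
| every $q$ | of order $R^{1/2}e^{R/2}$ |

Part (a) is already restrictive at small ranks. With one surplus component, no design with more than 2, 7 or 26 clusters is recovered when $R=1$, $2$ or $3$, respectively.

The obstruction comes from the normalization of the factors. Suppose that column $r$ of $\hat B$ is multiplied by $\hat w_r$ before clustering, in the spirit of Löffler et al. (2021). Then every design is recovered exactly for every $q$; see the end of Section S.2. Weighting thus changes which problems the method can solve at all.

### 4.3 Theory for approximate recovery

Just above the threshold of Theorem 3, only a few clusters need be lost. The next result shows when a positive fraction of the samples must be lost. Here $N\to\infty$ first, and $o(1)$ refers to the subsequent limit $R\to\infty$.

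**Theorem 4.** Fix $\varepsilon\in(0,1/2)$ and $A>0$. Let $1\le q\le AR$ and
$$
L=\frac{R+q}{2}\log\Big(1+\frac Rq\Big).
$$

(a) If $\log K\ge(1+\varepsilon)L$, then for every design, with probability tending to one,
$$
\mathrm{err}_N\ge1-\rho^{-1}\big\{(1+R/q)^{-\varepsilon/2}\big\}-o(1).
$$

(b) If $K=\lfloor e^{(1-\varepsilon)L}\rfloor$, then some design has $\mathrm{err}_N\le o(1)$ with probability tending to one.

When $q=o(R)$, the best attainable error jumps from 0 to 1 at this threshold. With a single surplus component, exact recovery ends at $\log K\sim R/2$, while approximate recovery continues up to $\log K\sim(R/2)\log R$.

---

# Supplementary Materials

## S.1 Auxiliary lemmas

Lemma 1 describes the gain from moving a center a distance $a$ in a noise direction. Define
$$
\Psi(s,a)=\mathbb E(s+2ag-a^2)_+ .
$$
If $\|h\|=a$, then $\Psi(s,a)=\mathbb E(s+\|G\|^2-\|G-h\|^2)_+$ in every dimension $q\ge1$.

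**Lemma 1.**

(a) For $s,a>0$ and $y=(s-a^2)/(2a)$,
$$
\frac{2a\,\phi(\sqrt s)\,e^{-y^2/2}}{s+y^2+3}\le\Psi(-s,a)\le2\kappa(\sqrt s)\,e^{-y^2/2}.
$$

(b) There is a universal $c_1\in(0,1]$ such that $\Psi(2,a)\le2-c_1\min(a^2,1)$ for all $a\ge0$.

(c) If $\mathbb P(\mathcal A)=1-\eta$, then $\mathbb E[(2+2ag-a^2)_+;\mathcal A]\le2-c_1\eta^2/4$ for all $a\ge0$.

*Proof.* (a) We have $\Psi(-s,a)=2a\,\mathbb E(g-u)_+$ with $u=(s+a^2)/(2a)$, and $u^2=s+y^2$. The standard Mills ratio bounds
$$
\frac{u}{u^2+1}\le\frac{1-\Phi(u)}{\phi(u)}\le\frac{u^2+2}{u(u^2+3)}
$$
give $\phi(u)/(u^2+3)\le\mathbb E(g-u)_+\le\phi(u)/u^2$. For the upper bound in (a), use also $a\le2u$ and $u\ge\sqrt s$.

(b) Put $\ell=2ag-a^2$. Then $\mathbb Ee^{\ell/2}=1$, and $(2+\ell)_+<2e^{\ell/2}$ unless $\ell=0$. So $\Psi(2,a)<2$ for $a>0$. As $a\to0$, we have $\Psi(2,a)=2-a^2+\mathbb E(-2-\ell)_+=2-a^2+o(a^2)$. As $a\to\infty$, we have $\Psi(2,a)\to0$ by dominated convergence, since $\ell\le g^2$. Continuity gives the claim.

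(c) If $a\ge\eta/2$, use (b). Otherwise the expectation is at most $2(1-\eta)+2a\le2-\eta$. $\square$

Lemma 2 collects standard bounds on spherical caps. From now on, $S$ is uniform on the sphere of radius $\sqrt R$ in $\mathbb R^R$.

**Lemma 2.** Let $p\ge2$ and $\theta\in[0,1]$. On the unit sphere of $\mathbb R^p$, a cap of angular radius $\arcsin\sqrt\theta$ has probability between $\theta^{(p-1)/2}/(2p)$ and $\theta^{(p-1)/2}/2$. Consequently, for $R\ge2$ and $t\ge0$,
$$
\mathbb P(\|x-S\|^2\le t)\le(t/R)^{(R-1)/2}. \tag{S1}
$$
If $g$ is the first coordinate of $G$ and $0\le t\le Q$, then, with $0^0=1$,
$$
\mathbb P(g^2\ge t,\ \|G\|^2\le Q)\le(1-t/Q)^{(q-1)/2}. \tag{S2}
$$

*Proof.* The area of the cap is proportional to $\theta^{(p-1)/2}\int_0^1z^{p-2}(1-\theta z^2)^{-1/2}dz$. The integral increases with $\theta$, and $\theta=1$ gives a hemisphere. This proves the upper bound.

Let $v_p$ be the volume of the unit ball. The cap has at least the area $v_{p-1}\theta^{(p-1)/2}$ of its base, while the sphere has area $pv_p\le2pv_{p-1}$. This proves the lower bound.

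For $t<R$, the event in (S1) lies in one cap with $\theta=t/R$. For $q\ge2$, the event in (S2) puts $G/\|G\|$ in one of two caps with $\theta=1-t/Q$. The other cases are trivial. $\square$

Lemma 3 constructs designs by the classical method of random coding with expurgation.

**Lemma 3.** Let $R$ be sufficiently large and $e^{R/4}\le K\le R^R$. There is a design with $\delta^2\ge RK^{-2/R}/4$ such that, for every $x\in\mathbb R^R$ and every bounded nonincreasing $f:\mathbb R\to[0,\infty)$,
$$
\sum_kf(\|x-\mu_k\|)\le3K\,\mathbb Ef(\|x-S\|-R^{-3})+R^3\sup f. \tag{S3}
$$

*Proof.* Draw $K'=K+\lceil KR^{-6}\rceil$ independent copies $S_i$ of $S$, and put $r_0^2=RK^{-2/R}/2$. For large $R$, each of the following events has probability at least $3/4$.

(i) $\|K'^{-1}\sum_iS_iS_i^\top-I\|_F\le R^{-5}$. Indeed, the expected square of the left side is at most $R^2/K'$.

(ii) At most $KR^{-6}$ pairs are within distance $r_0$. By (S1), the expected number of such pairs is at most $2K^{1+1/R}2^{-(R-1)/2}\le2KR\,2^{-(R-1)/2}$.

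(iii) Every ball $\mathcal B$ contains at most $3K\,\mathbb P(S\in\mathcal B)+R^3$ of the points. Here we use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of VC dimension $v$, with probability at least $1-\eta$, the empirical and true probabilities of every set satisfy
$$
\hat P-P\le2\sqrt{\hat P\,\{v\log(2K'+1)+\log(4/\eta)\}/K'} .
$$
This implies $K'\hat P\le2K'P+4\{v\log(2K'+1)+\log(4/\eta)\}$. Balls have $v=R+1$, and $\log K'=O(R\log R)$.

Fix an outcome in all three events. Delete $K'-K$ points, including one from each pair in (ii). The second moment matrix $\Sigma$ of the remaining points satisfies $\|\Sigma-I\|=O(R^{-5})$. The points $\mu_k=\Sigma^{-1/2}S_k$ therefore satisfy (1), and $\|\mu_k-S_k\|\le R^{-3}$.

Since $r_0^2\ge1/(2R)$, we get $\delta\ge r_0-2R^{-3}\ge r_0/\sqrt2$. Finally, $f(\|x-\mu_k\|)\le f(\|x-S_k\|-R^{-3})$. The upper level sets of the right side, as a function of $S_k$, are balls. Integrating (iii) over the levels gives (S3). $\square$

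Lemma 4 describes the output of the factorization. Its second step is a perturbation argument for greedy deflation, similar in spirit to Mu et al. (2015).

**Lemma 4.** Let $y_i$ be $\sqrt N$ times row $i$ of $\hat B$. On an enlarged probability space, there are independent $G_i\sim N(0,I_q)$ such that, after a signed permutation of the first $R$ columns,
$$
y_i=(\mu_{z_i}+\nu_i,\ MG_i+\nu_i'),
$$
where
$$
M=I_q+o_p(1),\qquad\max_i\|\nu_i\|=o_p(1),\qquad\max_i\|\nu_i'\|=o_p(1/\sqrt{\log N}).
$$
Moreover, $\hat w_r/w_r^*\to1$ for $r\le R$ and $\hat w_r/\sqrt N\to1$ for $r>R$, in probability.

*Proof.* Write $X=B^*\Omega U^\top+E$. Here $\Omega=\mathrm{diag}(w_r^*)$, and $U$ has the orthonormal columns $u_r^*=\beta_{1,r}^*\otimes\cdots\otimes\beta_{m,r}^*$. Put $w=w_{\min}$, $\epsilon=\sqrt d/w$, and
$$
\Pi_r=(I-u_1u_1^\top)\cdots(I-u_ru_r^\top),\qquad \Pi_0=I.
$$
Then $X_r=X\Pi_r$ and $\hat w_r\hat b_r=X\Pi_{r-1}u_r$.

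*Step 1: noise bounds.* Uniformly over unit product vectors $u,u'$,
$$
\|B^{*\top}Eu\|=O_p(\sqrt d),\qquad|u^\top(E^\top E-NI)u'|=O_p(\sqrt{Nd}). \tag{S4}
$$
To see this, note that both are suprema of multilinear forms in at most $2m$ unit vectors. Restricting each vector to a $1/(4m)$-net loses a factor of at most 2, and leaves $e^{O(d)}$ choices. Gaussian and Bernstein tail bounds then give (S4).

We use three elementary facts about unit product vectors.

- The vector $\Pi_ru$ is a sum of $r+1$ product vectors of norm at most one. Hence (S4) also holds for such vectors.
- If $\langle u,u'\rangle\ge0$, then $u-u'$ is a sum of $m$ product vectors of norm at most $\|u-u'\|$. This follows by aligning the signs of the factors and telescoping.
- $\sum_r|\langle u,u_r^*\rangle|\le1$, by the Cauchy–Schwarz and Bessel inequalities in modes 1 and 2.

*Step 2: the first $R$ rounds.* We show by induction that $\|u_r-u_r^*\|=O_p(\epsilon)$, after relabeling and changing signs. Assume this for all $l<r$, and put $P=I-\sum_{l<r}u_l^*u_l^{*\top}$. Then $\|\Pi_{r-1}-P\|=O_p(\epsilon)$. Since $N=o(w^2)$, Step 1 gives
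$$
X_{r-1}^\top X_{r-1}=\sum_{l\ge r}w_l^{*2}u_l^*u_l^{*\top}+NP+\Delta,
$$
where $|u^\top\Delta u'|=O_p(w^2\epsilon)$ uniformly over unit product vectors.

Choose $s\ge r$ to maximize $w_s^{*2}|\langle u_r,u_s^*\rangle|$, and take the sign of $u_r$ so that this inner product is nonnegative. By the third fact,
$$
\sum_{l\ge r}w_l^{*2}\langle u_r,u_l^*\rangle^2\le w_s^{*2}\langle u_r,u_s^*\rangle .
$$
Comparing $u_r$ with the feasible vector $u_s^*$, and using the second fact, we obtain
$$
\tfrac12w_s^{*2}\|u_r-u_s^*\|^2\le(u_r-u_s^*)^\top\Delta(u_r+u_s^*)\le O_p(w^2\epsilon)\|u_r-u_s^*\|.
$$
Relabeling $s$ as $r$ completes the induction. It follows that $\hat w_r\hat b_r=w_r^*\beta^*_{m+1,r}+O_p(\sqrt N)$. Hence $\hat w_r/w_r^*\to1$ and
$$
\|\hat b_r-\beta^*_{m+1,r}\|=O_p(\sqrt N/w),\qquad r\le R. \tag{S5}
$$

*Step 3: the surplus rounds.* For $r\ge R$, Step 2 gives $\|\Omega U^\top\Pi_r\|=O_p(\sqrt d)$. So for $r,r'\ge R$, uniformly over unit product vectors,
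$$
\langle X\Pi_ru,X\Pi_{r'}u'\rangle=N\langle\Pi_ru,\Pi_{r'}u'\rangle+O_p(\sqrt{Nd}). \tag{S6}
$$
Let $R<r\le R+q$. Since $s_1\ge R+q$ and $f_1=\infty$, some feasible $u$ is orthogonal to $u_1,\dots,u_{r-1}$. For this vector $\Pi_{r-1}u=u$. Optimality of $u_r$ and (S6) give $\|\Pi_{r-1}u_r\|^2\ge1-o_p(1)$.

Each projection in $\Pi_{r-1}$ lowers the squared norm by the square of the distance it moves the vector. All these moves are therefore $o_p(1)$. Thus $\Pi_{r-1}u_r=u_r+o_p(1)$, and $\langle u_r,u_l\rangle=o_p(1)$ for $l<r$. By (S4) and (S6), we have $\hat w_r/\sqrt N\to1$, and the matrix $\hat B_+$ of surplus columns satisfies
$$
\hat B_+^\top\hat B_+=I_q+o_p(1),\qquad\|B^{*\top}\hat B_+\|=O_p(\sqrt{d/N}). \tag{S7}
$$

*Step 4: rotation invariance.* Let $O$ be an independent uniform orthogonal matrix that fixes the columns of $B^*$. Then $OX$ has the law of $X$ and the same Gram matrix, and it produces the output $O\hat B$. We may therefore replace $\hat B$ by $O\hat B$.

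A unit vector in the column space of $B^*$ has entries $O(N^{-1/2})$. A uniform unit vector in the orthogonal complement has largest entry $O_p(\sqrt{\log N/N})$. So (S5) gives $\max_i\|\nu_i\|=O_p(\sqrt{N\log N}/w)=o_p(1)$.

Let $P_\perp=I-B^*B^{*\top}$. By (S7), $P_\perp O\hat B_+=H\Gamma^{1/2}$, where $\Gamma=I_q+o_p(1)$ and $H$ is a uniform $q$-frame in the complement. We may represent $H$ as $P_\perp\mathbf G(\mathbf G^\top P_\perp\mathbf G)^{-1/2}$, where $\mathbf G$ has independent standard normal rows $G_i$. Here $\mathbf G^\top P_\perp\mathbf G/N\to I_q$, and the rows of $B^*B^{*\top}\mathbf G$ are $O_p(N^{-1/2})$. By (S7), the rows of $\sqrt N B^*B^{*\top}\hat B_+$ are $O_p(\sqrt{d/N})$. Both error terms are $o_p(1/\sqrt{\log N})$, which proves the lemma. $\square$

## S.2 Proof of Theorem 1

Call a random label $J\in\{1,\dots,K\}$, defined jointly with $(Z,G)$, *optimal* if $\mathbb E\|Y-\mathbb E(Y\mid J)\|^2=V$. The conditional means of an optimal label minimize $W$, and $J$ almost surely selects a nearest one. Put $\mathrm{err}(J)=\min_\pi\mathbb P\{\pi(J)\ne Z\}$, where $\pi$ ranges over permutations.

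*Step 1: limit points are optimal.* This follows the approach of Pollard (1982). By Lemma 4, the empirical law of $(z_i,y_i)$ converges in probability to the law of $(Z,Y)$, in quadratic Wasserstein distance. It suffices to treat deterministic sequences with this convergence.

Every subsequence has a further subsequence along which the empirical law of $(z_i,y_i,\hat z_i)$ converges to the law of some $(Z,Y,J)$. Since $\|y_i\|^2$ is uniformly integrable, the average $K$-means cost converges to $\mathbb E\|Y-\mathbb E(Y\mid J)\|^2$. Cells of vanishing mass contribute nothing to this limit. The cost is at most the empirical version of $W(\mathcal C)$ for every $\mathcal C$, so $J$ is optimal. Also $\mathrm{err}_N\to\mathrm{err}(J)$. Therefore, with $J$ ranging over optimal labels,
$$
\inf_J\mathrm{err}(J)-o_p(1)\le\mathrm{err}_N\le\sup_J\mathrm{err}(J)+o_p(1). \tag{S8}
$$

*Step 2: part (b).* For every real $t$, the variable $|g-t|$ is stochastically at least as large as $|g|$. Hence $\mathbb E[(g-t)^2;\mathcal A]\ge\rho\{\mathbb P(\mathcal A)\}$ for every event $\mathcal A$.

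Relabel an optimal $J$ to attain $\mathrm{err}(J)$, and put $p_k=\mathbb P(J=k\mid Z=k)$. Applying the last inequality to each noise coordinate, and then using convexity, gives
$$
V\ge\frac qK\sum_k\rho(p_k)\ge q\,\rho\{1-\mathrm{err}(J)\}.
$$
Together with (S8), this proves (b).

*Step 3: part (a).* For a stable design, every optimal label equals $Z$ up to a permutation. By Step 1, $\mathrm{err}_N=o_p(1)$, and the relabeled fitted centers $(\hat x_k,\hat h_k)$ converge to $(\mu_k,0)$.

Let $\tau=\max_k\|\hat h_k\|$, and let $\zeta_i$ consist of the last $q$ coordinates of $y_i$. Each sample is assigned to a nearest fitted center. A misclassified sample therefore satisfies $\delta^2-o_p(1)\le4\tau\|\zeta_i\|+\tau^2$, uniformly in $i$. So with probability tending to one, every such sample has $\tau\|\zeta_i\|\ge\delta^2/8$.

Each $\hat h_k$ is an average over a fitted cluster of size at least $N/(2K)$. Comparing with the sum over the true cluster gives
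$$
\tau\le\frac{2K}N\max_k\Big\|\sum_{z_i=k}\zeta_i\Big\|+\frac{2K}N\Big(\frac{8\tau}{\delta^2}\Big)^2\sum_i\|\zeta_i\|^3=o_p(1/\sqrt{\log N})+O_p(\tau^2).
$$
Since $\tau=o_p(1)$, it follows that $\tau=o_p(1/\sqrt{\log N})$. But $\max_i\|\zeta_i\|=O_p(\sqrt{\log N})$, so no sample is misclassified with probability tending to one. $\square$

We also verify the remark on weighting in Section 4.2. Multiply column $r$ of $\hat B$ by $\sqrt N\hat w_r/w_{\min}$. By Lemma 4, all rows are then within $o_p(1)$ of the points $(\Omega\mu_{z_i}/w_{\min},0)$. These take $K$ values that are at least $\delta$ apart. The optimal average cost is $o_p(1)$, so each value has a fitted center within $o_p(1)$ of it. Hence recovery is exact with probability tending to one.

## S.3 Proof of Theorem 2

*Step 1: part (a).* Let $\bar\mu$ be the midpoint of a closest pair of design points, and let $e_1$ be the first coordinate vector of $\mathbb R^q$. Replace the two true centers of this pair by $(\bar\mu,\pm\sqrt{2/\pi}\,e_1)$, using the two principal points of the normal law (Flury, 1990). This changes $W$ by at most $(2/K)(\delta^2/4-2/\pi)$, which is negative when $\delta^2<8/\pi$.

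Alternatively, replace the same two centers by $(\bar\mu,0)$ and $(x,ae_1)$. The merger costs $\delta^2/4$ on each of two clusters. Every point of every cluster may then move to the new center if it is closer. Therefore, for all $x$ and $a$,
$$
V\le q+\frac{\delta^2}{2K}-\frac1K\sum_k\Psi(-\|x-\mu_k\|^2,a). \tag{S9}
$$
Now assume $\delta^2\ge8/\pi$, and let $\delta/2\le a\le r<a+1$. Then $a>3/4$ and $0\le(r^2-a^2)/(2a)\le2$. Lemma 1(a) gives
$$
\Psi(-r^2,a)\ge\frac{2a\,e^{-2}\phi(r)}{r^2+7}\ge c\,\kappa(r).
$$
Thus $V\le q+(\delta^2/2-c\Theta)/K$, which proves (a).

*Step 2: a dual certificate.* Put $\Lambda=\delta^2/4-2$, so that $\Lambda\ge\delta^2/6\ge4$. Define
$$
\alpha=2+\max(\|G\|^2,\Lambda),\qquad\lambda=\mathbb E\alpha-q\ge2,
$$
$$
F(x,h)=\sum_k\mathbb E\big(\alpha-\|x-\mu_k\|^2-\|G-h\|^2\big)_+ .
$$
Pointwise, $\min_{y\in\mathcal C}\|Y-y\|^2\ge\alpha-\sum_{y\in\mathcal C}(\alpha-\|Y-y\|^2)_+$. Taking expectations gives
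$$
W(\mathcal C)\ge q+\lambda-\frac1K\sum_{(x,h)\in\mathcal C}F(x,h).
$$
It suffices to prove that $F\le\lambda$, with equality only on $\mathcal C^*$. For then $W(\mathcal C)\le q$ forces $|\mathcal C|=K$ and $\mathcal C\subseteq\mathcal C^*$.

Fix $(x,h)$, and put $a=\|h\|$ and $r_k=\|x-\mu_k\|$. Number the clusters so that $r_1$ is smallest. Write $F=F_1+F_2$, where $F_1$ is the term with $k=1$.

*Step 3: the distant clusters.* For $k\ge2$ we have $r_k\ge\delta/2$, so $t_k:=r_k^2-2\ge\Lambda$. On the event $\|G\|^2\le\Lambda$, the $k$th integrand vanishes, and so does $(\|G\|^2-t_k-\|G-h\|^2)_+$. Elsewhere the two are equal. Hence
$$
F_2=\sum_{k\ge2}\Psi(-t_k,a).
$$
This is zero if $a=0$. For $a>0$, Lemma 1(a) bounds the $k$th term by $C\kappa(r_k)e^{-y_k^2/2}$, where $y_k=(t_k-a^2)/(2a)$. Moreover,
$$
|y_k|\ge|\sqrt{t_k}-a|/2\ge(|r_k-a|-1)/2 .
$$
Splitting $[\delta/2,\infty)$ into unit intervals therefore gives $\sum_{k\ge2}\kappa(r_k)e^{-y_k^2/4}\le C\Theta$.

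If $a^2\le\Lambda/4$, then also $y_k\ge3\Lambda/(8a)$. In that case $e^{-y_k^2/4}\le4/y_k^2\le29\min(a^2,1)/\Lambda$. For a universal $C_1$, we conclude that
$$
F_2\le C_1\Theta\quad\text{for all }a,\qquad F_2\le\frac{C_1\Theta}{\Lambda}\min(a^2,1)\quad\text{if }a^2\le\Lambda/4. \tag{S10}
$$

*Step 4: the nearest cluster.* Since $\alpha=2+\|G\|^2+(\Lambda-\|G\|^2)_+$, Lemma 1(b) gives
$$
F_1\le\Psi(2,a)+\lambda-2\le\lambda-c_1\min(a^2,1). \tag{S11}
$$
Also, $\|G-h\|^2\ge a^2$ with probability at least $1/2$. So if $a^2>\Lambda/4$,
$$
F_1\le\mathbb E\alpha-\mathbb E\min(\alpha,\|G-h\|^2)\le\lambda+q-\frac\Lambda8\le\lambda-\frac{\delta^2-48q}{48}. \tag{S12}
$$
We now take $c$ small in the hypothesis of (b), and consider three cases.

- If $a=0$, then $F=F_1\le\lambda-\min(r_1^2,2)$. Equality with $\lambda$ requires $x=\mu_1$.
- If $0<a^2\le\Lambda/4$, the hypothesis gives $\Theta\le7c\Lambda$. Then (S10) and (S11) give $F<\lambda$.
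- If $a^2>\Lambda/4\ge1$, then $F\le\lambda-\max\{c_1,(\delta^2-48q)/48\}+C_1\Theta<\lambda$.

This proves (b). $\square$

## S.4 Proof of Corollary 1

Fix $x$, and number the clusters so that the distances $r_k=\|x-\mu_k\|$ increase. The averaging argument of Rankin (1955) gives
$$
r_j^2\ge\frac1j\sum_{k\le j}r_k^2\ge\frac1{2j^2}\sum_{k,k'\le j}\|\mu_k-\mu_{k'}\|^2\ge\frac{\delta^2}2\Big(1-\frac1j\Big).
$$
Only distances of at least $\delta/2$ enter $\Theta$. Treating $j\le\delta^2$ and $j>\delta^2$ separately, we get
$$
\Theta\le2\delta e^{-\delta^2/8}+3K\delta^{-1}e^{-\delta^2/4}.
$$
In (a), this bound is as small as we wish once $C$ is large, so Theorem 2(b) applies.

In (b), we have $\delta^2\ge3\log K$ for large $K$, and so $\delta^2-48q\ge\delta^2/3$. The second term of the bound is at most $3e^{-C/4}\delta^2$. Theorem 2(b) applies again.

For (c), take $R=K/2$ and the points $ae_r,\,be_r$ for $r\le R$, where
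$$
2a^2=4\log K-6\log\log K-C,\qquad a^2+b^2=K.
$$
They satisfy (1), and $\delta^2=2a^2$ for large $K$. Taking $x=0$ gives $\Theta\ge K\kappa(a)/2\ge e^{C/4}\delta^2/12$. Theorem 2(a) applies once $C$ is large. $\square$

## S.5 Proof of Theorem 3

*Part (a).* By (1), the average of $\|\mu_k\|^2$ is $R$. Averaging over pairs gives $\delta^2\le2RK/(K-1)$. Apply (S9) with $x=0$ and $a=\sqrt R$. Convexity of $\Psi$ in its first argument and Lemma 1(a) give
$$
V\le q+\frac R{K-1}-\Psi(-R,\sqrt R)\le q+\frac R{K-1}-\frac{2\sqrt R\,\phi(\sqrt R)}{R+3}.
$$
This is less than $q$ when $K-1>\sqrt{\pi R/2}\,(R+3)e^{R/2}$.

For the second bound, suppose that the design is not $q$-unstable. By Theorem 2(a), the open balls of radius $b=\sqrt{2/\pi}$ around the $\mu_k$ are disjoint. The uniform law on their union has mean squared norm $R+b^2R/(R+2)$. This is at least the value $b^2K^{2/R}R/(R+2)$ for the centered ball of the same volume. Hence $K^{2/R}\le1+\pi(R+2)/2$.

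*Parts (b) and (c).* Take the design of Lemma 3. Since $K\le R^{3/2}e^{R/2}$, we have $\delta^2\ge R/12$ for large $R$.

The even moments of $\langle x,S\rangle$ are at most those of $N(0,\|x\|^2)$, and the odd moments vanish. Therefore
$$
\mathbb Ee^{-\|x-S\|^2/2}=e^{-R/2-\|x\|^2/2}\,\mathbb Ee^{\langle x,S\rangle}\le e^{-R/2}.
$$
Put $f(r)=\exp\{-\max(r,\delta/2)^2/2\}$. Considering $r\le R$ and $r>R$ separately shows that $f(r-R^{-3})\le2e^{-r^2/2}+e^{-R/2}$ for $r\ge0$. So (S3) yields
$$
\Theta\le\frac2\delta\big(9Ke^{-R/2}+R^3e^{-\delta^2/8}\big)\le CKR^{-1/2}e^{-R/2}+o(1).
$$
In (b), this is at most $CcR+o(1)$, while $\delta^2-48q\ge R/24$ for small $c$. In (c), it is at most $Cc+o(1)$. In both cases Theorem 2(b) applies when $c$ is small and $R$ is large.

*Part (d).* Let $m_K$ be the expected maximum of $K$ independent standard normal variables. Since $q\ge K$, we may use the centers $(0,m_Ke_j)$ for $j\le K$. They give $W=R+q-m_K^2$.

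The classical expansion of $m_K$ (Cramér, 1946, Section 28.6) gives $m_K^2=2\log K-\log\log K+O(1)$. This exceeds $R$ when $K\ge CR^{1/2}e^{R/2}$ and $C$ is large. $\square$

## S.6 Proof of Theorem 4

Recall that $n=R+q$, so $n=O(R)$. Constants in this section may depend on $\varepsilon$ and $A$. We use the elementary bounds
$$
R/2\le L\le(R/2)\{1+\log(n/q)\}. \tag{S13}
$$

*Step 1: part (a).* We use a random spherical codebook, as in worst-case rate distortion theory (Lapidoth, 1997). Put $\theta=(q/n)^{1+\varepsilon/2}$, so that $\theta^{-n/2}=e^{(1+\varepsilon/2)L}$. Draw $\lceil2nR\,\theta^{-n/2}\rceil$ independent uniform unit vectors $\omega_i\in\mathbb R^n$.

As centers, take all points $(j/R)\omega_i$ with integers $0\le j\le R^3$. Add the true centers of the clusters with $\|\mu_k\|>R$, of which there are at most $K/R$. By (S13), $K\theta^{n/2}\ge e^{\varepsilon R/4}$. So there are at most $K$ centers when $R$ is large.

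Fix $y$ with $\|y\|\le R^2$. By Lemma 2, with probability at least $1-e^{-R}$, some $\omega_i$ is within angle $\arcsin\sqrt\theta$ of $y$. Some center is then within squared distance $\theta\|y\|^2+R^{-2}$ of $y$. Otherwise we use the origin. Averaging over the codebook gives
$$
V\le(\theta+e^{-R})n+R^{-2}+\frac qR+\mathbb E\big[\|Y\|^2;\ \|\mu_Z\|\le R,\ \|Y\|>R^2\big].
$$
The last event requires $\|G\|\ge R^2/2$, so the last term is $o(1)$. Thus $V/q\le(q/n)^{\varepsilon/2}+o(1)$, and Theorem 1(b) proves (a).

*Step 2: a truncated certificate for part (b).* By (S13), Lemma 3 applies. It gives a design with
$$
\delta^2\ge\frac{R}{4e}\,(q/n)^{1-\varepsilon}\ge cR^\varepsilon .
$$
Put $Q=q(n/q)^{\varepsilon/2}$ and $\alpha=(2+\|G\|^2)\mathbf 1\{\|G\|^2\le Q\}$. We have $R^{\varepsilon/2}\le Q\le n$, and $Q/q$ exceeds a constant larger than one. The chi-squared tail bound gives $\mathbb E\alpha=q+2-o(1)$.

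Fix a center $(x,h)$, and define $r_k$ and $F_2$ as in Section S.3, with this new $\alpha$. We claim that $F_2=o(1)$ uniformly in $(x,h)$.

For $h=0$ we have $F_2=0$. For $h\ne0$, let $g=\langle G,h\rangle/\|h\|$, and note that $\|G\|^2-\|G-h\|^2\le g^2$. The $k$th term of $F_2$ is therefore at most $(Q+2)f(r_k)$, where
$$
f(r)=\mathbb P\big\{g^2\ge\max(r,\delta/2)^2-2,\ \|G\|^2\le Q\big\}.
$$
Here $\sup f\le2e^{1-\delta^2/8}$, which is smaller than any power of $1/R$.

Take $S$ independent of $G$, and split according to the integer part of $g^2$. Then (S1) and (S2) give
$$
\begin{aligned}
\mathbb Ef(\|x-S\|-R^{-3})&\le\mathbb P\big(\|x-S\|^2\le g^2+3,\ \|G\|^2\le Q\big)\\
&\le\sum_{j=0}^{\lfloor Q\rfloor}\Big(\frac{j+4}R\Big)^{(R-1)/2}\Big(\frac{Q-j}q\Big)^{(q-1)/2}\\
&\le(Q+1)\Big(\frac{Q+4}{n-2}\Big)^{(n-2)/2}=e^{-(1-\varepsilon/2)L+o(R)}.
\end{aligned}
$$
The second line uses $Q\ge q$. The third uses the weighted inequality of arithmetic and geometric means. Since $K\le e^{(1-\varepsilon)L}$ and $L\ge R/2$, the claim follows from (S3).

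*Step 3: the error of an optimal label.* Let $J$ be optimal, with centers $(x_j,h_j)$, and put $\gamma_j=(\alpha-\|Y-(x_j,h_j)\|^2)_+$. Since $q\ge V\ge\mathbb E\alpha-\mathbb E\gamma_J$, we have $\mathbb E\gamma_J\ge2-o(1)$.

Let $k(j)$ index a design point nearest to $x_j$, and put $p_j=\mathbb P\{J=j\mid Z=k(j)\}$. For an unused label, put $p_j=0$. By Step 2, the clusters other than $k(j)$ contribute $o(1)/K$ to $\mathbb E[\gamma_j;J=j]$, uniformly in $j$. By Lemma 1(c), cluster $k(j)$ contributes at most $\{2-c_1(1-p_j)^2/4\}/K$. Summing over $j$ gives
$$
\frac1K\sum_{j=1}^K(1-p_j)^2=o(1).
$$
Labels with $p_j>1/2$ have distinct values of $k(j)$. Hence
$$
1-\mathrm{err}(J)\ge\frac1K\sum_{j:\,p_j>1/2}p_j=1-o(1),
$$
uniformly over optimal labels. Part (b) now follows from (S8). $\square$
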